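# Skating System with a Fixed Panel: A Conditionally Tight Bound for Control by Deleting Candidates

Claude

*Autonomous unpublished manuscript*

## Abstract

The *Skating System Single* (SkS) is the refinement of Bucklin voting that decides a dance in a ballroom final. Horn, Nüsken, Rothe, and Seeger proved that constructive control by deleting candidates is NP-complete for SkS, as it is for Bucklin, and asked for further differences between the two rules. We determine how much of this hardness remains when the number $n$ of voters is fixed. With $m$ candidates, the problem can be solved in time $\tilde O(m^{n-1})$. Under the 3-uniform hyperclique hypothesis, the exponent $n-1$ is optimal for every $n\ge 42$. Under the Strong Exponential Time Hypothesis, it is optimal up to a factor that tends to one as $n$ grows. For Bucklin voting, in contrast, time $\tilde O(m^{(3n-2)/4})$ suffices. Under either hypothesis, therefore, breaking ties by the sum of positions makes control strictly harder for every sufficiently large fixed panel.

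## 1 Introduction

Many collective decisions are made by a jury of fixed size that ranks a field of varying size. Dance sport is one example. Horn et al. [8] formalized its rule for a single dance as the *Skating System Single* (SkS) and proposed it for general use. SkS first determines the Bucklin winners. It separates them by their sums of positions and, if necessary, by their scores in later stages. These tie-breaks react to the presence of candidates who have no chance of winning.

**Example 1.** Three adjudicators rank eight couples as follows.

| Adjudicator | Vote |
|---|---|
| $A$ | $3\succ1\succ7\succ8\succ2\succ4\succ5\succ6$ |
| $B$ | $4\succ2\succ1\succ3\succ5\succ6\succ7\succ8$ |
| $C$ | $5\succ6\succ2\succ3\succ4\succ7\succ8\succ1$ |

Couples 1 and 2 are the Bucklin winners in stage 3, each with a sum of positions of 5. Couple 2 wins under SkS in stage 5. If couple 3 withdraws, the Bucklin winners stay the same. However, the sum of couple 1 drops to 4, so couple 1 now wins under SkS.

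In *control by deleting candidates*, an election chair arranges such withdrawals. Horn et al. [8, Theorem 5] show that for SkS the constructive and destructive versions (CCDC and DCDC) are NP-complete, as is constructive control by adding voters (CCAV). All of their complexity results agree with those for Bucklin voting, and they ask where else the two rules differ.

We study how far their theorem can be strengthened when the number $n$ of voters is fixed. All three problems then become polynomial, and DCDC and CCAV take nearly linear time. For CCDC with $m$ candidates, we give an $\tilde O(m^{n-1})$ algorithm that tries every possible list of rivals who tie with the chair's favorite.

Our main result is that this enumeration is conditionally optimal. For every $n\ge42$, a smaller exponent would refute the 3-uniform hyperclique hypothesis. The Strong Exponential Time Hypothesis gives the same bound asymptotically. For Bucklin voting, we lower the exponent to $(3n-2)/4$, which yields a conditional separation of the two rules.

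**Related Work.** Electoral control goes back to Bartholdi et al. [1], and Erdélyi et al. [7] studied it for Bucklin voting. Closest to our question is the work of Chen et al. [3] on candidate control with few voters, which covers neither Bucklin nor SkS. They find fixed-parameter tractable as well as W[1]-hard cases for $t$-approval and $t$-veto. For Borda, they show that constructive control is NP-hard already for a constant number of voters. Yang [14] gives conditional lower bounds on exponential-time algorithms for control of the two-stage majoritarian rule.

Two of our devices are standard in parameterized complexity: grouping candidates into types (see, e.g., [3]) and testing equality with two opposite orders. Our Bucklin algorithm combines the space partition of Overmars and Yap [12] with the meet-in-the-middle method of Horowitz and Sahni [9]. We split a formula's variables into blocks in the manner of Pătraşcu and Williams [13].

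## 2 Preliminaries

We write $[s]=\{1,\dots,s\}$. An election $(C,V)$ has $m$ candidates and $n$ votes, each a linear order on $C$. The majority threshold is $h=\lfloor n/2\rfloor+1$. Let $\mathrm{score}^i(c)$ count the votes that rank $c$ in position at most $i$, and let $\mathrm{sum}^i(c)$ be the sum of the positions of $c$ in those votes. Let $\mu(c)$ be the least $i$ with $\mathrm{score}^i(c)\ge h$. The *decisive stage* is $\min_c\mu(c)$.

**Definition 1.** With $\mu=\mu(c)$, let
$$\mathrm{key}(c)=\big(\mu,\ -\mathrm{score}^{\mu}(c),\ \mathrm{sum}^{\mu}(c),\ -\mathrm{score}^{\mu+1}(c),\ \dots,\ -\mathrm{score}^{m}(c)\big).$$
The *SkS winners* have the lexicographically smallest key. The *Bucklin winners* lexicographically minimize its first two entries.

This is the rule of Horn et al. [8, Definition 1 and Lemma 1]. Sums in later stages can be omitted, because candidates with equal scores and sums in one stage and equal scores in the next also have equal sums in the next.

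For a voting rule $\mathcal E$, we consider the following problem.

> **$\mathcal E$-CCDC**
>
> **Given:** An election $(C,V)$, a candidate $p\in C$, and an integer $k\ge0$.
>
> **Question:** Can $p$ be made the unique $\mathcal E$ winner by deleting at most $k$ other candidates?

In $\mathcal E$-DCDC, the goal is that $p$ is not the unique winner. In $\mathcal E$-CCAV, the chair tries to make $p$ the unique winner by adding at most $k$ votes from a given pool, and $n$ includes the pool. Our results also hold in the nonunique-winner model. The algorithms only need strict and weak comparisons of keys exchanged, and the reduction covers both models at once.

Unless stated otherwise, $n$ is a constant. Running times refer to a word RAM. The notation $\tilde O$ hides constant factors and powers of $\log m$, both of which may depend on $n$. We use two classical tools.

- **Range counting** [2]. Given $s$ points in constant dimension, after $s\cdot\mathrm{polylog}(s)$ preprocessing time one can count the points in any axis-parallel box in time $\mathrm{polylog}(s)$.
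- **Quantifier elimination** [4]. Every *Presburger formula*, i.e., first-order formula over $(\mathbb Z,+,\le,0,1)$, can be effectively converted into an equivalent Boolean combination of linear inequalities and congruences.

Each of our two main lower bounds assumes one of the following.

- **3-uniform hyperclique hypothesis** [11]. For all fixed $\kappa>3$ and $\varepsilon>0$, no $O(N^{\kappa-\varepsilon})$ algorithm decides whether a 3-uniform hypergraph on $N$ vertices has $\kappa$ vertices all of whose triples are edges.
- **Strong Exponential Time Hypothesis (SETH)** [10]. For every $\varepsilon>0$, there is a $q$ such that $q$-SAT on $\nu$ variables has no $O(2^{(1-\varepsilon)\nu})$ algorithm.

## 3 Algorithms for Control with a Fixed Panel

The *cut* of an election is the tuple $x=(x_v)_{v\in V}$, where $x_v$ is the candidate whose position in vote $v$ equals the decisive stage. The score of a Bucklin winner increases in that stage, so every Bucklin winner occurs in the cut. In particular, at most $n$ candidates take part in the tie-breaking.

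**Theorem 1.** *For every fixed $n\ge2$, SkS-CCDC can be solved in time $\tilde O(m^{n-1})$, and SkS-DCDC and SkS-CCAV can be solved in time $\tilde O(m)$.*

*Proof.* For CCDC, we guess the cut after the deletion. That is, we try every vote $v_0$ and every $x\in C^V$ with $x_{v_0}=p$. There are $nm^{n-1}$ guesses.

The *type* of a candidate $c$ records, for all $v,w\in V$, whether $c$ is above, equal to, or below $x_w$ in vote $v$. Identify each candidate with its vector of $n$ original positions. Each type is then a box, so range counting gives the number $a_\tau$ of candidates of each type $\tau$ in time $\tilde O(1)$.

A deletion is successful and produces the cut $x$ if and only if the following hold.

1. At most $k$ candidates are deleted, and no $x_w$ is among them.
2. The new position of $x_v$ in vote $v$ is the same number $\ell$ for all $v$.
3. No surviving candidate is strictly above $x_v$ in $h$ or more votes $v$.
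4. Candidate $p$ is equal to or above $x_v$ in at least $h$ votes $v$.
5. We have $\mathrm{key}(p)<\mathrm{key}(x_w)$ whenever $x_w\ne p$.

Indeed, conditions 2–4 say that $\ell=\mu(p)$ is the decisive stage and that $x$ is the cut. Candidates outside the cut cannot win.

Let $s_\tau$ be the number of survivors of type $\tau$. Every integer vector with $0\le s_\tau\le a_\tau$ arises from some deletion, and the new position of each $x_w$ in each vote is a sum of some of the $s_\tau$. Hence conditions 1–4 are Boolean combinations of linear inequalities in $s$, $a$, and $k$.

Condition 5 is a Presburger formula. The values $\mathrm{score}^i(x_w)$ and $\mathrm{sum}^i(x_w)$ are defined by a case distinction over the set of votes in which $x_w$ has position at most $i$. The lexicographic comparison needs only quantifiers over stages.

We quantify existentially over $s$ and eliminate all quantifiers. The resulting formula in $(a,k)$ depends only on $n$ and $v_0$, so it can be evaluated in constant time per guess.

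For DCDC, the goal is that some survivor $d\ne p$ has $\mathrm{key}(d)\le\mathrm{key}(p)$. We guess $d$, define types relative to $p$ and $d$, and argue in the same way. For CCAV, we try all of the at most $2^n$ subsets of the pool. Two keys can be compared in constant time from the candidates' positions. ∎

Bucklin voting ignores how far above the cut a candidate is ranked. This lets us treat many guesses together.

**Theorem 2.** *For every fixed $n\ge2$, Bucklin-CCDC can be solved in time $\tilde O(m^{(3n-2)/4})$.*

*Proof.* Fix $v_0$. The *coarse type* of $c$ records only, for each vote $v$, whether $c$ is above, equal to, or below $x_v$ in $v$. It determines the score of $c$ in stages $\ell-1$ and $\ell$, and $p$ is the only candidate with the entry "equal" at $v_0$. Coarse types therefore suffice to express conditions 1–4 and the requirement that $p$ alone has the highest score in stage $\ell$.

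As before, we obtain a fixed quantifier-free formula $\Psi$ such that the guess $x$ succeeds if and only if $\Psi(a(x),k)$ holds. Here $a(x)$ is the vector of coarse type counts, which takes time $\tilde O(1)$ to compute.

We partition the guesses into *cells* $\prod_v I_v$, where $I_v$ is an interval of at most $\lceil\sqrt m\rceil$ consecutive candidates in vote $v$. Start with $I_{v_0}=\{p\}$ and process the other votes in turn. Given the intervals chosen so far, split the next vote as follows. Every candidate in a chosen interval becomes a singleton, and the remaining runs are divided into as few pieces of length at most $\lceil\sqrt m\rceil$ as possible. Then branch on the $O(\sqrt m)$ resulting intervals. This produces $O(m^{(n-1)/2})$ cells in time $\tilde O(m^{(n-1)/2})$. In each cell, the intervals that are not singletons are pairwise disjoint.

Within a cell, the entry of $c$ for vote $v$ can vary only if $c\in I_v$ and $|I_v|>1$. Thus each candidate's coarse type depends on at most one coordinate of $x$. Split the $n-1$ free coordinates as evenly as possible, write $x=(x',x'')$, and fix a point $(o',o'')$ of the cell. Then
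$$a(x',x'')=a(x',o'')+\big(a(o',x'')-a(o',o'')\big).$$
We list the $O(m^{n/4})$ values of each of the two summands.

It remains to find one vector from each list whose sum satisfies $\Psi$. Group both lists by residues modulo a common multiple of the moduli in $\Psi$. For each pair of groups, $\Psi$ reduces to a disjunction of constantly many systems of linear inequalities. For a system $M(b'+b'')\le e$, store the points $Mb'$ and, for every $b''$, query the box of points that are coordinatewise at most $e-Mb''$. Each cell takes time $\tilde O(m^{n/4})$, and $(n-1)/2+n/4=(3n-2)/4$. ∎

## 4 Lower Bounds for Control in SkS

We now show that, under the hypotheses of Section 2, SkS admits no such saving for large panels.

**Theorem 3.**

*(i) Under the 3-uniform hyperclique hypothesis, for every $n\ge42$ and $\varepsilon>0$, SkS-CCDC with $n$ voters cannot be solved in time $O(m^{n-1-\varepsilon})$.*

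*(ii) Under SETH, for every $\varepsilon>0$ there is an $n_0$ such that, for every $n\ge n_0$, SkS-CCDC with $n$ voters cannot be solved in time $O(m^{(1-\varepsilon)(n-1)})$.*

*(iii) If $n$ is part of the input, SkS-CCDC is W[1]-hard with parameter $n$.*

All three statements follow from one reduction, which starts from the following problem.

> **$q$-CSP**
>
> **Given:** Variables with domain $[N]$ and, for every $q$-tuple $\sigma$ of variables (repetitions allowed), a relation $R_\sigma\subseteq[N]^q$.
>
> **Question:** Is there an assignment under which every $\sigma$ takes a value in $R_\sigma$?

We call the tuples $\sigma$ *scopes*. An instance with an empty relation can be rejected at once, so we assume that there is none.

**Lemma 1.** *Let $q\ge2$, $r\ge1$, and $n\ge4qr+6$. From a $q$-CSP instance with $(n-1)r$ variables, one can construct an SkS-CCDC instance with $n$ voters such that:*

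- *if the CSP instance is satisfiable, some deletion of $k$ candidates makes $p$ the unique SkS winner;*
- *otherwise, no deletion of at most $k$ candidates makes $p$ an SkS winner.*

*The number of candidates and the construction time are at most $n^{O(q)}(N^r+N^q)$.*

The idea is as follows. The deletion limit just suffices to bring $p$ into a Bucklin tie with $n-1$ rivals. The chair chooses these rivals, and each of them encodes values for $r$ variables. The limit also forces the chair to keep many *witnesses*, each of which encodes an allowed value of one scope. The sums of positions favor $p$ only if nearly all surviving witnesses agree with the chosen rivals.

*Proof of Lemma 1.* Put $g=n-1$ and $t=qr+1$, and number the votes $0,\dots,g$. The bound on $n$ gives
$$2t\le h-2\qquad\text{and}\qquad g\ge2h-3\ge h+1. \tag{1}$$
Divide the variables into groups $1,\dots,g$ of size $r$. There are $S=(gr)^q$ scopes.

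**Candidates.** For each $v\in[g]$, the set $Y_v$ contains one *rival* for each of the $N^r$ assignments to group $v$. The set $X$ contains $n^3$ *witnesses* labeled $(\sigma,\beta)$ for every scope $\sigma$ and every $\beta\in R_\sigma$. We call $Q=X\cup Y_1\cup\dots\cup Y_g$ the *core*. Define the integers
$$\begin{aligned}
k&=|Q|-g-n^3S, & L&=n^3S\,(qr-q/g),\\
\Delta&=(h-2)k+L+n^2, & B&=g(k+1)+|Q|+2\Delta+1,\\
\ell&=2B+g+n^3S+1.
\end{aligned}$$
The other candidates are $p$, a *wall* $W_v$ of $k+1$ candidates for each $v\in[g]$, two *ballast* sets $D_1,D_2$ of $B$ candidates each, and padding candidates specified below.

**Pairs of votes.** Divide the votes $1,\dots,2t$ into $t$ pairs. Each group $v$ is *idle* in one pair: the pair containing vote $v$ if there is one, and an arbitrary pair otherwise. It is *active* in the other $qr$ pairs. Distribute these among the $r$ variables of the group, so that each variable *owns* $q$ of them.

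For each scope $\sigma=(\sigma_1,\dots,\sigma_q)$, choose distinct pairs $P(\sigma,1),\dots,P(\sigma,q)$ such that $\sigma_i$ owns $P(\sigma,i)$. This can be done greedily, as every variable owns $q$ pairs.

**Prefixes.** Each vote begins with a segment that we call its *prefix*. Membership in the prefixes is as follows.

| Candidates | Votes whose prefixes contain them |
|---|---|
| $X$ and $D_1$ | $0,1,\dots,h-2$ |
| $D_2$ | $0$ and $h-1,\dots,2h-4$ |
| $Y_v$ | $0$; both votes of each pair in which $v$ is active; one vote, other than $v$, of the pair in which $v$ is idle; and $h-1-2t$ votes from $\{2t+1,\dots,g-1\}\setminus\{v\}$ |
| $W_v$ | $h-1$ votes from $[g-1]\setminus\{v\}$ |
| $p$ | $1,\dots,h-2$ and $g$ |

These choices are possible by (1). Every candidate in the table lies in exactly $h-1$ prefixes. Every padding candidate will lie in exactly one.

**Order of the core.** In the prefixes outside the $t$ pairs, all witnesses present precede all rivals present.

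For a pair $P$, we form one *class* for each variable $\xi$ that owns $P$ and each $b\in[N]$. It contains the rivals that assign $b$ to $\xi$, and the witnesses $(\sigma,\beta)$ for which some $i$ satisfies
$$P(\sigma,i)=P,\qquad \sigma_i=\xi,\qquad \beta_i=b.$$
These classes are disjoint, since each active group has exactly one variable owning $P$ and the pairs chosen for a scope are distinct. All remaining witnesses form one further class.

The first vote of $P$ lists the classes in some order, and the second lists them in the opposite order. Within each class, the witnesses precede the rivals in both votes, and the rivals appear in opposite orders in the two votes. The rivals of an idle group come after all classes, in the one prefix of $P$ that contains them.

**Votes.** With a bar marking the end of the prefix, the votes are
$$\begin{array}{rl}
0:& D_1\succ D_2\succ Q\ \ \big|\ \ p\succ\cdots\\[2pt]
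v\in[g]:& \text{walls}\succ H_v\succ\text{ballast}\succ\text{core}\succ p\succ T_v\ \ \big|\ \ Y_v\succ W_v\succ\cdots
\end{array}$$
Walls, ballast, core candidates, and $p$ appear in a prefix only where the table says so. The dots stand for all remaining candidates, with $p$ last if it has not yet appeared. Prefix $0$ has length $2B+|Q|=\ell-1+k$.

The sets $H_v$ and $T_v$ are the padding. We set $|T_v|=k$ for $v<g$ and $|T_g|=L+n^2-h+1$. Both numbers are at most $\Delta$.

To fix $|H_v|$, call a deletion *regular* if it removes only core candidates and keeps exactly $n^3S$ witnesses and exactly one rival from each group. A regular deletion removes $k$ candidates. The number $\delta_v\le k$ that it removes from prefix $v$ is the same for all regular deletions, and
$$\sum_{v\in[g]}\delta_v=(h-2)k. \tag{2}$$
Choose $|H_v|$ so that prefix $v$ has length $\ell-1+\delta_v$. Since this prefix contains at most one ballast set,
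$$|H_v|\ge 2B-\big(g(k+1)+B+|Q|+1+\Delta\big)=\Delta. \tag{3}$$
This completes the construction, which obeys the stated bounds on size and time.

**The chair must create a tie.** Call a deletion *balanced* if it removes exactly $k$ candidates, all from prefix $0$, and leaves exactly $\ell-1$ candidates in every prefix. Regular deletions are balanced. For any deletion of at most $k$ candidates, let $z_v$ be the first survivor of $Y_v\cup W_v$ in vote $v\in[g]$. It exists because $|W_v|>k$.

*Claim 1. If deleting at most $k$ candidates makes $p$ a Bucklin winner, then the deletion is balanced.*

Suppose that $k-j$ candidates are deleted from prefix $0$, where $0\le j\le k$. Then $p$ has position $\ell+j$ in vote $0$. In the votes $h-1,\dots,g-1$, it is last, in position at least $m-k>\ell+k$. So $p$ has no majority before stage $\ell+j$.

In each of the $h-1$ prefixes containing it, $z_v$ has position less than $\ell+j$. In prefix $0$, this holds because $z_v$ precedes $p$. In any other such prefix $u$, we have $u<g$, so the original position of $z_v$ is at most $\ell-1+\delta_u-|T_u|\le\ell-1$.

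As $z_v$ must not reach a majority before $p$, its position in vote $v$ is at least $\ell+j$. Thus every prefix $v\in[g]$ retains at least $\ell-1+j$ candidates. On the other hand, each member of prefix $0$ lies in exactly $h-2$ other prefixes. By (2), the prefixes $1,\dots,g$ therefore have total length at most $g(\ell-1)+(h-2)j$ after the deletion. Since $g>h-2$, we get $j=0$, and every prefix has length exactly $\ell-1$. This proves Claim 1.

After a balanced deletion, nobody has a majority in stage $\ell-1$. In stage $\ell$, the candidates $p,z_1,\dots,z_g$ have score exactly $h$, and all others have a smaller score. For these $n$ Bucklin winners, define
$$\mathrm{depth}(c)=h\ell-\mathrm{sum}^\ell(c).$$
SkS prefers greater depth. Each prefix containing $c$ contributes one plus the number of survivors that follow $c$ in that prefix. No padding has been deleted, so
$$\mathrm{depth}(p)=(h-2)(k+1)+|T_g|+1=\Delta. \tag{4}$$
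If $z_v\in W_v$, then $\mathrm{depth}(z_v)>\Delta$ by (3), and $p$ loses.

**The sums of positions test the constraints.** Consider a balanced deletion in which every $z_v$ is a rival. Together, these rivals define an assignment $\alpha$ to all variables. Let $Q'$ be the set of surviving core candidates other than $z_1,\dots,z_g$. For $c\in Q'$, let $\lambda_v(c)$ count the prefixes that contain both $z_v$ and $c$, with $c$ after $z_v$. Put $L_v=\sum_{c\in Q'}\lambda_v(c)$.

The padding contributes exactly $(h-2)k$ to the depth of $z_v$, and $Q'$ contributes $L_v$. The candidates $p,z_1,\dots,z_g$, including $z_v$ itself, contribute at most $n(h-1)<n^2$. Walls and ballast contribute nothing. Hence
$$(h-2)k+L_v\ \le\ \mathrm{depth}(z_v)\ <\ (h-2)k+L_v+n^2. \tag{5}$$

*Claim 2. If $c\in Q'$ is a rival, then $\lambda_v(c)\ge qr$. If $c\in Q'$ is a witness $(\sigma,\beta)$, then*
$$\lambda_v(c)=qr-\big|\{i\in[q]:\ \sigma_i\text{ is in group }v\text{ and }\beta_i=\alpha(\sigma_i)\}\big|.$$

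Consider one of the $qr$ pairs in which $v$ is active. Candidate $c$ follows $z_v$ in exactly one of its two prefixes if $c$ is in another class, is a rival in the same class, or belongs to an idle group. The remaining case is that $c$ is a witness in the class of $z_v$, and then it follows $z_v$ in neither prefix. This case occurs exactly in the distinct pairs $P(\sigma,i)$ with $\sigma_i$ in group $v$ and $\beta_i=\alpha(\sigma_i)$. In all other prefixes containing $z_v$, no witness follows $z_v$. This proves Claim 2.

Say that a witness $(\sigma,\beta)$ *agrees* with $\alpha$ if $\beta_i=\alpha(\sigma_i)$ for all $i$. By Claim 2, every $c\in Q'$ satisfies
$$\sum_{v\in[g]}\lambda_v(c)\ge gqr-q, \tag{6}$$
with equality only if $c$ is an agreeing witness.

**From a satisfying assignment to control.** Let $\alpha$ satisfy the CSP instance. Delete the whole core except for the $g$ rivals that encode $\alpha$ and the $n^3S$ witnesses that agree with it. This deletion is regular.

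For each $i\in[q]$, exactly $S/g$ scopes have their $i$-th entry in group $v$. So Claim 2 gives $L_v=L$ for all $v$. By (4) and (5), every $z_v$ has smaller depth than $p$, and $p$ is the unique SkS winner.

**From control to a satisfying assignment.** Suppose that deleting at most $k$ candidates makes $p$ an SkS winner. By Claim 1, the deletion is balanced. No $z_v$ has depth greater than $\Delta$, so every $z_v$ is a rival. Let $\alpha$ be the assignment they define. By (5), we have $L_v\le L+n^2$ for all $v$, and summing gives
$$\sum_{c\in Q'}\sum_{v\in[g]}\lambda_v(c)\ \le\ n^3S\,(gqr-q)+gn^2.$$

The deletion limit ensures that $|Q'|\ge n^3S$. By (6), at most $gn^2<n^3$ members of $Q'$ fail to be agreeing witnesses. So more than $n^3(S-1)$ witnesses agree with $\alpha$. Each scope has at most $n^3$ agreeing witnesses, and therefore every scope has at least one. Thus $\alpha$ satisfies all constraints. ∎

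*Proof of Theorem 3.* In all three parts, a scope with a repeated variable gets the relation $[N]^q$. We may assume $\varepsilon<1/2$.

(i) Take $q=r=3$, so that Lemma 1 applies for $n\ge42$. Given a 3-uniform hypergraph on $[N]$, use $\kappa=3(n-1)$ variables and require any three distinct variables to form an edge. The satisfying assignments are the ordered $\kappa$-cliques. The election has $m=O(N^3)$ candidates and is built in time $O(N^3)$. An $O(m^{n-1-\varepsilon})$ algorithm would thus detect $\kappa$-cliques in time $O(N^{\kappa-3\varepsilon})$.

(ii) Choose $q\ge3$ for $\varepsilon$ according to SETH, and put $r=q$ and $n_0=4q^2+6$. Let $n\ge n_0$. Split the $\nu$ variables of a $q$-CNF formula into $(n-1)q$ blocks of equal size, adding constantly many dummy variables if needed. Each block becomes one CSP variable with domain size $N=O(2^{\nu/((n-1)q)})$.

For $q$ distinct blocks, allow exactly the values that satisfy every clause whose variables lie in those blocks. Every clause is covered by some scope. The election has $m=O(2^{\nu/(n-1)})$ candidates and is built in time $2^{\nu/(n-1)}\nu^{O(1)}$. An $O(m^{(1-\varepsilon)(n-1)})$ algorithm would thus solve $q$-SAT in time $O(2^{(1-\varepsilon)\nu})$.

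(iii) Deciding whether a graph has a $\kappa$-clique is W[1]-hard with parameter $\kappa$ [5, 6], and we may assume $\kappa\ge13$. Take $q=2$, $r=1$, and $n=\kappa+1$, and require any two distinct variables to form an edge. Lemma 1 then gives a polynomial-time parameterized reduction. ∎

**Corollary 1.** *SkS-CCDC with $n$ voters cannot be solved in the time $\tilde O(m^{(3n-2)/4})$ that suffices for Bucklin-CCDC. This holds for every $n\ge42$ under the 3-uniform hyperclique hypothesis, and for all sufficiently large $n$ under SETH.*

*Proof.* Apply Theorem 3 with $\varepsilon=1/5$, noting that $(3n-2)/4<4(n-1)/5$ for $n>6$. ∎

In the elections of Lemma 1, every regular deletion makes $p$ a Bucklin winner, and the proof never uses a stage after the decisive one. The difficulty of these instances comes entirely from the sum of positions.

## 5 Conclusion and Future Work

| Problem, $n$ fixed | Upper bound | Lower bound on the exponent of $m$ |
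|---|---|---|
| SkS-CCDC | $\tilde O(m^{n-1})$ [Theorem 1] | $n-1$ for $n\ge42$ (hyperclique hypothesis); $(1-o(1))n$ (SETH) [Theorem 3] |
| Bucklin-CCDC | $\tilde O(m^{(3n-2)/4})$ [Theorem 2] | not determined here |
| SkS-DCDC, SkS-CCAV | $\tilde O(m)$ [Theorem 1] | (nearly linear in the input size) |

*Table 1: Control with a fixed number of voters.*

Unless $\mathrm P=\mathrm{NP}$, none of the three control resistances shown by Horn et al. extends to a fixed panel. For constructive control by deleting candidates, what remains is a polynomial barrier whose degree, under the hyperclique hypothesis, is exactly $n-1$ for all $n\ge42$ (see Table 1).

These results concern SkS as a general voting rule. Ballroom finals have few couples, their panels are much smaller than 42, and the constants in our algorithms are very large. It would be interesting to find the exponent for small panels and the smallest panel on which SkS and Bucklin differ. The optimal exponent for Bucklin voting also remains open, as do the corresponding questions for control by adding or partitioning candidates.

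## References

[1] J. Bartholdi III, C. Tovey & M. Trick (1992): How hard is it to control an election? *Mathematical and Computer Modelling* 16(8/9).

[2] J. Bentley (1980): Multidimensional divide-and-conquer. *Communications of the ACM* 23(4).

[3] J. Chen, P. Faliszewski, R. Niedermeier & N. Talmon (2017): Elections with few voters: Candidate control can be easy. *Journal of Artificial Intelligence Research* 60.

[4] D. Cooper (1972): Theorem proving in arithmetic without multiplication. *Machine Intelligence* 7.

[5] M. Cygan, F. Fomin, Ł. Kowalik, D. Lokshtanov, D. Marx, M. Pilipczuk, M. Pilipczuk & S. Saurabh (2015): *Parameterized Algorithms*. Springer.

[6] R. Downey & M. Fellows (1995): Fixed-parameter tractability and completeness II: On completeness for W[1]. *Theoretical Computer Science* 141.

[7] G. Erdélyi, M. Fellows, J. Rothe & L. Schend (2015): Control complexity in Bucklin and fallback voting: A theoretical analysis. *Journal of Computer and System Sciences* 81(4).

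[8] L. Horn, P. Nüsken, J. Rothe & T. Seeger (2025): Skating System unveiled: Exploring preference aggregation in ballroom tournaments. *Proc. TARK 2025*, EPTCS.

[9] E. Horowitz & S. Sahni (1974): Computing partitions with applications to the knapsack problem. *Journal of the ACM* 21(2).

[10] R. Impagliazzo & R. Paturi (2001): On the complexity of $k$-SAT. *Journal of Computer and System Sciences* 62(2).

[11] A. Lincoln, V. Vassilevska Williams & R. Williams (2018): Tight hardness for shortest cycles and paths in sparse graphs. *Proc. SODA 2018*.

[12] M. Overmars & C.-K. Yap (1991): New upper bounds in Klee's measure problem. *SIAM Journal on Computing* 20(6).

[13] M. Pătraşcu & R. Williams (2010): On the possibility of faster SAT algorithms. *Proc. SODA 2010*.

[14] Y. Yang (2023): On the complexity of the two-stage majoritarian rule. arXiv:2301.04009.
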